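\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\AT}[1]{\mathcal{AT}^{#1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\pre}{\mathit{pre}}
\newcommand{\eff}{\mathit{eff}}
\newcommand{\dft}{\mathit{default}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\Ca}{\mathit{Caused}}
\newcommand{\Ef}{\mathit{Effect}}
\newcommand{\Ab}{\mathit{Ab}}
\newcommand{\AbEf}{\mathit{AbEffect}}

\title{Reducts and Consistency in Defeasible Action Domains:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang's action languages $\AT0$, $\AT1$ and $\AT2$ come with two existence
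statements: every prioritized logic program has a reduct, and every normal
domain description is consistent. We prove the first, as stated, directly from
the definition. The second is false in all three languages, and we give a short
proof of a corrected version. A normal description of $\AT0$ whose dependency
graph has no odd cycle is consistent exactly when the causal closure of its
initial facts is consistent. The hypothesis on cycles cannot be dropped. The
correction extends to $\AT1$ and $\AT2$ when all observations are initial and no
unconditional effect proposition shares its action and effect with another.
\end{abstract}

\section{Introduction}

An action theory is useful only if it has a model. When its constraints are
defeasible, this is not easy to see from its syntax, because causal rules
interact with inertia and with priorities. Zhang \cite{Z} interprets three action
languages by prioritized logic programs (PLPs) and addresses the question in two
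steps. His Theorem 1 states that every PLP has a reduct. His Theorems 2 and 3
state that every domain description satisfying a syntactic condition, called
normality, has a model. He singles out no main theorem, so we treat both of these
existence statements.

Consider the following fragment of his Switch-Power domain, with a different
initial state:
\begin{equation}\label{power}
\textbf{initially }\mathit{On},\quad
\textbf{initially }\neg\mathit{Power},\quad
\neg\mathit{On}\textbf{ is caused if }\neg\mathit{Power}.
\end{equation}
This description is normal, yet it makes the light both on and off in the
initial situation. Excluding such initial conflicts is not enough: we shall see a
normal description with a consistent initial state that has no successor.

The consistency theorem therefore cannot be proved at its published strength, and
our versions of it have additional hypotheses. The idea of the proof is to
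replace the infinite prioritized program by one finite program, without
priorities, for each transition. The reduct theorem needs no additional
hypothesis. Our proof of it dispenses with the partition lemma and the layered
reduction of \cite{Z}. No lemma or theorem of \cite{Z} is used.

Section 2 recalls PLPs and treats reducts. Section 3 recalls $\AT0$ and reduces
consistency to single transitions. Section 4 presents the counterexamples and the
corrected theorems. Sections 5 and 6 contain related work and closing remarks.
The proofs are in the two appendices.

\section{Prioritized Logic Programs: An Overview}

A rule has the form $L_0\leftarrow L_1,\dots,L_m,\naf L_{m+1},\dots,\naf L_n$,
where the $L_i$ are literals. A rule with variables stands for its ground
instances. A set $M$ of literals \emph{blocks} the rule if it contains one of
$L_{m+1},\dots,L_n$. For a program $\Pi$, let $\Gamma_\Pi(M)$ be the least set
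closed under the rules that $M$ does not block, with their \emph{not} conditions
erased. The operator $\Gamma_\Pi$ reverses inclusion. We call its fixed points
\emph{stable}, whether or not they are consistent. The \emph{answer sets} of
$\Pi$ \cite{GL} are its consistent stable sets, together with the set $\Lit$ of
all literals if $\Gamma_\Pi(\Lit)$ is inconsistent.

A PLP \cite{ZF,Z} is a program $\Pi$ with a strict partial order $<$ on its rules,
which we identify with their names. A program \emph{defeats} a set $R$ of rules
if it has an answer set and all its answer sets block all members of $R$.

\begin{definition}
Let $\Delta\subseteq\Pi$. A nonempty $R\subseteq\Delta$ is \emph{eliminable}
from $\Delta$ if
\begin{itemize}
\item[(a)] $\Delta\setminus R$ defeats $R$, and some $r\in\Delta$ satisfies
$r<r'$ for all $r'\in R$;
\item[(b)] there are no $r\in R$ and nonempty $R'\subseteq\Delta$ such that
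$\Delta\setminus R'$ defeats $R'$ and $r<r'$ for all $r'\in R'$.
\end{itemize}
A \emph{chain} is a sequence $\Pi=\Pi_0,\Pi_1,\dots$ in which each step removes an
eliminable set, or removes nothing if there is none. A \emph{reduct} is the
intersection of a chain. The answer sets of the PLP are those of its reducts.
\end{definition}

\begin{theorem}\label{reduct}
Every PLP has a reduct. If the ground program is finite, every chain reaches,
within $|\Pi|$ steps, a program from which nothing is eliminable.
\end{theorem}

The first sentence is Theorem 1 of \cite{Z}. The proof given there also asserts
that a fixed point is reached in finitely many steps for infinite ground
programs. The definition does not require this, and it is false.

\begin{example}\label{infinite}
Write $n$ for $f^n(0)$, and take the following rules with $N_2<N_1$ and $N_2<N_6$:
\[
\begin{array}{lll}
N_1: p(x)\leftarrow\naf q(x), & N_2: q(x)\leftarrow a,\naf p(x), &
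N_3: p(f(x))\leftarrow p(x),\\
N_4: a\leftarrow p(x), & N_5: b\leftarrow\naf a, & N_6: c\leftarrow\naf b.
\end{array}
\]
Let $\Delta_J$ be the ground program without the instances of $N_1$ for $n\in J$.
If $J\neq\mathbb N$, every answer set contains $a$: otherwise no $q(n)$ holds,
and a remaining instance of $N_1$ yields $a$. The least $m$ for which $p(m)$
holds must be supplied by $N_1$. Hence the answer sets are
\[
\{a,c\}\cup\{q(n)\mid n<m\}\cup\{p(n)\mid n\geq m\},\qquad m\notin J.
\]
The only answer set of $\Delta_{\mathbb N}$ is $\{b\}$, which blocks no instance
of $N_1$. So when $J$ is a finite initial segment, the possible steps from
$\Delta_J$ are exactly those that enlarge $J$ to a longer finite initial segment.
No chain stops, and the only reduct is $\Delta_{\mathbb N}$. Even this is not a
fixed point, since $\{N_6\}$ is eliminable from it.

Moreover, $\{b\}$ is not an answer set of $\Pi$. If $N_5$ is changed to
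$b\leftarrow\naf a,\naf b$, the same analysis shows that $\Pi$ has answer sets
and the PLP has none.
\end{example}

Rules without \emph{not} are never blocked, so they are never eliminated, and
their consequences lie in every stable set. This gives the following.

\begin{quote}
\textbf{Fact.} If the rules of $\Pi$ without \emph{not} derive complementary
literals, then $\Lit$ is the only answer set of each member of a chain and of each
reduct. Otherwise all answer sets of these programs are consistent.
\end{quote}

\section{$\AT0$: Domains with Defeasible Constraints}

\subsection{Syntax of $\AT0$}

Fix finite sets of actions and fluents, the latter nonempty. A \emph{fluent
expression} $L$ is a fluent $F$ or its negation, and $\overline L$ is its
complement. A \emph{domain description} $\D$ is a finite set of initial, causal
and effect propositions $l$, of the respective forms
\begin{gather*}
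\textbf{initially }\eff(l),\\
\eff(l)\textbf{ is caused if }\pre(l)\textbf{ with absence }\dft(l),\\
A\textbf{ causes }\eff(l)\textbf{ if }\pre(l).
\end{gather*}
Here $\eff(l)$ is a fluent expression, and $\pre(l)$ and $\dft(l)$ are possibly
empty sets of fluent expressions. Let $I$ be the set of effects of the initial
propositions, and $E$ the set of effects of all propositions.

\subsection{Semantics of $\AT0$}

We abbreviate the situation $\mathit{Result}(A,s)$ to $As$. We write $F[s]$ for
$\mathit{Holds}(F,s)$ and $(\neg F)[s]$ for its negation. Likewise $\Ca(L,s)$ and
$\Ef(L,s)$ denote the atoms $\Ca^{\pm}(F,s)$ and $\Ef^{\pm}(F,s)$, with the sign
of $L$. Both $[s]$ and \emph{not} apply to sets elementwise. The translation $\Pi$
of $\D$ has the rules
\begin{align}
&L[S_0]\leftarrow\qquad(L\in I),\notag\\
&\Ca(\eff(l),s)\leftarrow\pre(l)[s],\naf\dft(l)[s],
 && L[s]\leftarrow\Ca(L,s),\label{causal}\\
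&\Ef(\eff(l),As)\leftarrow\pre(l)[s],
 && L[s]\leftarrow\Ef(L,s),\label{effect}\\
&L[As]\leftarrow L[s],\naf\overline L[As].\label{inertia}
\end{align}
In (\ref{causal}), $l$ ranges over causal propositions, and in (\ref{effect}) over
effect propositions of $A$. The rules (\ref{causal}) precede the inertia rules
(\ref{inertia}) in the order $<$.

The \emph{state} of a set $M$ at $s$ is $M_s=\{L\mid L[s]\in M\}$. Let $\mathbb A$
be the set of answer sets of the PLP. If $\mathbb A$ is nonempty and does not
contain $\Lit$, the transition function is
\[
\mathcal R(A,S)=\{M_{As}\mid M\in\mathbb A,\ s\text{ a situation},\ M_s=S\};
\]
otherwise it is undefined. A \emph{model} is a map $\Psi$ from a prefix-closed set
of action strings to consistent states with the following properties. First,
$I\subseteq\Psi(\epsilon)=M_{S_0}$ for some $M\in\mathbb A$. Second, $\Psi(wA)$
belongs to $\mathcal R(A,\Psi(w))$ when that set is defined, and is undefined
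otherwise. A description is \emph{consistent} if it has a model.

\subsection{Runs}

We now use fluent expressions as propositional symbols. Let $Q_0$ consist of the
facts $I$ and the rules
\begin{equation}\label{local}
\eff(l)\leftarrow\pre(l),\naf\dft(l)\qquad(l\text{ causal}).
\end{equation}
For an action $A$ and a state $S$, let $Q(A,S)$ consist of (\ref{local}) and
\begin{align*}
&L\leftarrow\naf\overline L &&(L\in S),\\
&\eff(l)\leftarrow &&(l\text{ an effect proposition of $A$ with }\pre(l)\subseteq S).
\end{align*}

\begin{definition}
A \emph{run} is a family of consistent sets $T_s$, one for each situation, such
that $T_{S_0}$ is stable for $Q_0$ and each $T_{As}$ is stable for $Q(A,T_s)$.
\end{definition}

\begin{proposition}\label{runs}
A description of $\AT0$ is consistent if and only if it has a run.
\end{proposition}

Thus priorities have no bearing on consistency. By Example \ref{infinite}, this
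is a property of these translations and not of PLPs in general.

\section{Characterizations of Consistent Action Domains}

\subsection{Action domains of $\AT0$}

Two causal or effect propositions are \emph{complementary} if their effects are
complementary and they are not effect propositions of different actions. The
following is Definition 12 of \cite{Z}, with mutual exclusion written out.

\begin{definition}
$\D$ is \emph{normal} if
\begin{itemize}
\item[(i)] $I$ is consistent;
\item[(ii)] $\overline{\eff(l)}\notin\pre(l)$ and $\eff(l')\notin\dft(l)$ for all
causal $l,l'$;
\item[(iii)] for complementary $l,l'$ there are $L\in\pre(l)$ and
$L'\in\pre(l')$ that are not both in $E$.
\end{itemize}
\end{definition}

Call $l$ \emph{live} if $\pre(l)\subseteq E$. By (iii), no two live propositions
are complementary. The \emph{initial closure} of $\D$ is $I^*=\Gamma_{Q_0}(I)$.

\begin{example}\label{clash}
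Description (\ref{power}) is normal: $I$ is consistent, the only causal
proposition satisfies (ii), and (iii) is vacuous. Rules without \emph{not} derive
$\mathit{On}[S_0]$ and its negation. By the Fact, $\mathbb A=\{\Lit\}$, so there is
no model. This refutes Theorem 2 of \cite{Z}.
\end{example}

\begin{example}\label{kernel}
Given a finite digraph without loops, take the following propositions for all
vertices $v$ and arcs $u\to v$:
\[
\textbf{initially }F_v,\qquad A\textbf{ causes }H,\qquad
\neg F_v\textbf{ is caused if }F_u,H.
\]
There are no complementary pairs, the description is normal, and $I^*=I$ is
consistent. If $X$ is stable for $Q(A,I)$, then $K=\{v\mid F_v\in X\}$ satisfies
\[
v\in K\iff\neg F_v\notin X\iff\text{no arc leads from $K$ to $v$}.
\]
The equivalence of the outer conditions says that $K$ is a \emph{kernel}.
Conversely, for a kernel $K$, the set
$X=\{H\}\cup\{F_v\mid v\in K\}\cup\{\neg F_v\mid v\notin K\}$ is stable for both
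$Q(A,I)$ and $Q(A,X)$, and so gives a run. The description is therefore consistent
exactly when the digraph has a kernel. A directed triangle has none.
\end{example}

Deciding whether a loopless digraph has a kernel is NP-complete \cite{C}. So
consistency is NP-hard even for normal descriptions with consistent initial
closure, and no polynomial-time test repairs normality exactly unless
$\mathrm P=\mathrm{NP}$. We exclude the pattern that occurs in the triangle.

\begin{definition}
The \emph{dependency graph} $G(\D)$ has vertex set $E$. Each live causal $l$ gives
positive edges from the members of $\pre(l)$ to $\eff(l)$, and negative edges from
the members of $\dft(l)\cap E$ to $\eff(l)$. There is also a negative edge from
$\overline L$ to $L$ whenever both lie in $E$. A directed cycle is \emph{odd} if
it has an odd number of negative edges.
\end{definition}

\begin{theorem}\label{main}
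Let $\D$ be a normal description of $\AT0$ such that $G(\D)$ has no odd cycle.
Then $\D$ is consistent if and only if $I^*$ is consistent.
\end{theorem}

In other words, a normal description can fail only through an initial conflict or
an odd cycle. Example \ref{clash} has only the first defect, and the triangle has
only the second. A small strengthening of (ii) excludes both.

\begin{corollary}\label{cor}
A normal description of $\AT0$ is consistent if
$\overline{\eff(l)}\notin I\cup\pre(l')$ for all causal $l,l'$.
\end{corollary}

\subsection{Action domains of $\AT1$ and $\AT2$}

In $\AT1$, initial propositions give way to \emph{observations}. An observation
$l$ refers to one situation $s$ and is translated as
$\eff(l)[s]\leftarrow\pre(l)[s],\naf\dft(l)[s]$. It is \emph{initial} if $s=S_0$.
In $\AT2$, the first rule of (\ref{effect}) also has the condition $\naf\Ab(A,s)$.
This language adds abnormal effect propositions $l$ and propositions
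``$A$ \textbf{is abnormal if before} $B$ \textbf{after} $B'$'', with the rules
\begin{align*}
&\AbEf(\eff(l),As)\leftarrow\pre(l)[s],\Ab(A,s), && L[s]\leftarrow\AbEf(L,s),\\
&\Ab(A,s)\leftarrow B[s],B'[As], && \neg\Ab(A,s)\leftarrow\naf\Ab(A,s).
\end{align*}
An unqualified ``effect proposition'' is never an abnormal one. We call all the
rules so far \emph{forward}. The translation also has \emph{backward} rules:
\begin{align}
L[s]\leftarrow{}&L[As],\naf\overline L[s],\naf\Ca(L,As),\notag\\
 &\naf\Ef(L,As),\naf\AbEf(L,As),\label{b1}\\
\Ef(L,As)\leftarrow{}&L[As],\naf L[s],\naf\Ca(L,As),\naf\Ab(A,s),\label{b2}\\
K[s]\leftarrow{}&\Ef(L,As),\naf\overline K[s],\naf P_l[s].\label{b3}
\end{align}
In (\ref{b2}) and (\ref{b3}), $l$ is an effect proposition of $A$ with effect $L$,
and $K\in\pre(l)$. The set $P_l$ collects the preconditions of the other effect
propositions of $A$ with effect $L$. For $\AT1$, the conditions on $\Ab$ and
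$\AbEf$ are omitted.\footnote{The signs in the negative instance of (\ref{b2}) are
misprinted in Section 4.2.1 of \cite{Z}. We use the form found in its Example 6
and Section 5.2.1.} Models are defined as before. Our arguments hold for any
priority order.

Normality is adapted in \cite[Definition 14]{Z} as follows. The set $E$ includes
the effects of observations and of abnormal effect propositions. Condition (i)
applies to the effects observed at each single situation, and (ii) ranges over
observations as well as causal propositions. In (iii), abnormal effect propositions
are treated like effect propositions, except that one of each kind never form a
complementary pair.

Theorem 3 of \cite{Z} is also false. Replace the initial propositions in
(\ref{power}) by unconditional initial observations. The result is normal in both
languages, and it is inconsistent by the Fact.

Suppose now that all observations are initial. Put $I=\emptyset$, and add to $Q_0$
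a rule of the form (\ref{local}) for each observation. As before,
$I^*=\Gamma_{Q_0}(I)$. For $\AT2$, add to $G(\D)$ a vertex $\Ab_A$ for each action
$A$. It has negative edges to the effects of the live effect propositions of $A$,
and positive edges to those of the live abnormal ones. It receives positive edges
from the members of each \textbf{after} list $B'\subseteq E$ of $A$.

\begin{theorem}\label{ext}
Let $\D$ be a normal description of $\AT1$ or $\AT2$. Suppose that all observations
are initial, that no effect proposition without preconditions has the same action
and effect as another effect proposition, and that $G(\D)$ has no odd cycle. Then
$\D$ is consistent if and only if $I^*$ is consistent.
\end{theorem}

Some restriction on later observations is needed. The $\AT1$ description
consisting of ``$A$ \textbf{causes} $F$'' and ``$\neg F$ \textbf{is observed after}
$A$'' is normal and has neither an odd cycle nor an initial conflict. By the Fact,
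it is inconsistent.

\section{Related Work}

The closest work is Zhang's own \cite{Z,Z2}. We know of no later proof or
correction of his consistency theorems. His argument for Theorem 2 fails at three
points. It infers from (ii) that no dependency cycle passes through \emph{not},
although the inertia rules already form such cycles. It infers from (i) that the
initial state is consistent, although causal rules also apply at $S_0$. Finally,
it uses the claims that a PLP has an answer set whenever $\Pi$ does, and that its
answer sets are answer sets of $\Pi$ (see also \cite[Theorem 2 and Corollary 1]{Z2}).
These hold for finite ground programs, but Example \ref{infinite} refutes them for
infinite ones, and translations are infinite. The observation that a single
elimination step creates no new answer set is correct \cite[Proposition 1]{Z2},
and we repeat its short proof.

Our tools are classical. Decomposing a program by situations is an instance of
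splitting \cite{LT}, which Turner applied to action theories \cite{T}. The programs
$Q(A,S)$ are close to McCain and Turner's fixed point definition of successor
states \cite{MT}. The limit argument in Proposition \ref{runs} is the usual
diagonal argument; compare the compactness of finitely recursive programs
\cite{BBC}.

The existence of stable sets in the absence of odd cycles is known from work of
Dung \cite{Du}, Fages \cite{F}, and Papadimitriou and Yannakakis \cite{PY}. It has
antecedents in Richardson's kernel theorem \cite{R} and Kunen's signings \cite{K}.
Appendix A gives the standard argument, for completeness. Example \ref{kernel}
adapts the known correspondence between kernels and stable models \cite{DT}.

\section{Conclusions}

The existence of reducts follows from their definition. Normality does not imply
consistency, but in $\AT0$ it does so once initial conflicts and odd cycles are
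excluded. Each hypothesis then has one task: the absence of odd cycles supplies a
successor state, and condition (iii) makes that state consistent. For $\AT1$ and
$\AT2$ our correction is partial. It does not cover observations made after
actions, and we leave open a useful syntactic criterion for that case.

\section*{Appendix A: Logic Programs without Odd Cycles}

The graph of a program has an edge from each body symbol of a rule to its head.
The edge is negative if the symbol occurs under \emph{not}, and positive otherwise.

\begin{lemma}\label{odd}
A finite program $Q$ whose graph has no odd cycle has a stable set.
\end{lemma}

\begin{proof}
Write $K\Rightarrow L$ if some walk from $K$ to $L$ begins with a negative edge
and has no other negative edge. Only such $K$ can block a rule in a derivation of
$L$. So whether $L\in\Gamma_Q(X)$ depends only on $\{K\in X\mid K\Rightarrow L\}$.
By hypothesis, closed $\Rightarrow$-walks have even length. Hence each strong
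component $U$ of $\Rightarrow$ splits into sides $U_0,U_1$, by the parity of walks
from a fixed vertex, and every arrow within $U$ changes side.

Choose $X$ one component at a time, in topological order. If $Z$ is the part
chosen before $U$, put
\[
g_i(Y)=\Gamma_Q(Z\cup Y)\cap U_i\qquad(Y\subseteq U_{1-i}).
\]
Both maps reverse inclusion, so $g_0g_1$ is monotone. Iterating it from
$\emptyset$ gives a fixed point $Y$. Set $X\cap U=Y\cup g_1(Y)$. Whatever is chosen
later, $\Gamma_Q(X)\cap U=g_0g_1(Y)\cup g_1(Y)=X\cap U$.
\end{proof}

\section*{Appendix B: Proofs}

\noindent\textbf{Theorem \ref{reduct}.} \emph{Every PLP has a reduct. If the ground
program is finite, every chain reaches, within $|\Pi|$ steps, a program from which
nothing is eliminable.}

\begin{proof}
For each $\Delta\subseteq\Pi$ choose an eliminable set $e(\Delta)$, with
$e(\Delta)=\emptyset$ if there is none. Then $\Pi_0=\Pi$ and
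$\Pi_{i+1}=\Pi_i\setminus e(\Pi_i)$ define a chain, whose intersection is a reduct.
A finite program can lose a nonempty set at most $|\Pi|$ times.
\end{proof}

\noindent\textbf{Proposition \ref{runs}.} \emph{A description of $\AT0$ is
consistent if and only if it has a run.}

\begin{proof}
\emph{Step 1: runs correspond to consistent answer sets of $\Pi$.}
The set $N=\Gamma_\Pi(M)$ depends only on the states of $M$. Reading off the rules
with heads at each situation gives
\begin{equation}\label{states}
N_{S_0}=\Gamma_{Q_0}(M_{S_0}),\qquad N_{As}=\Gamma_{Q(A,N_s)}(M_{As}).
\end{equation}
So the states of a consistent answer set form a run, and they determine that answer
set. Conversely, if the states of $M$ form a run, induction on $s$ gives $N_s=M_s$.
Then $N$ is consistent and $\Gamma_\Pi(N)=N$.

\emph{Step 2: a model gives a run.}
If $\Delta\setminus R$ defeats $R$, it has an answer set, and each of its answer
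sets blocks $R$ and is therefore an answer set of $\Delta$. Thus, along any chain,
\begin{equation}\label{chain}
\text{every answer set of $\Pi_i$ is one of $\Pi$ and blocks all of }
\Pi\setminus\Pi_i.
\end{equation}
The initial state of a model comes from a consistent answer set of some reduct.
Either that reduct is $\Pi$, or the first step of its chain removes something, in
which case $\Pi_1$ has an answer set. In both cases $\Pi$ has an answer set. It is
consistent by the Fact, so it gives a run.

\emph{Step 3: a run gives a model.}
By Step 1, $\Pi$ has a consistent answer set. Take a chain. By the definition of
defeat and the Fact, each $\Pi_i$ has a consistent answer set $M^i$. Its states
form a run, by (\ref{chain}). There are countably many situations and finitely many
states. A diagonal argument therefore gives a subsequence along which, for every
$s$, the state $M^i_s$ is eventually constant. The limiting states form a run,
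since each condition on runs involves at most two situations. Let $M$ be the
corresponding answer set of $\Pi$.

An eliminated rule is blocked by $M^i$ for all large $i$. Whether it is blocked
depends on finitely many states, so $M$ blocks it too. Hence $M$ is an answer set of
the reduct. By the Fact, $\Lit\notin\mathbb A$, and so
$\Psi(A_1\cdots A_k)=M_{A_k\cdots A_1S_0}$ is a model.
\end{proof}

\noindent\textbf{Theorem \ref{main}.} \emph{Let $\D$ be a normal description of
$\AT0$ such that $G(\D)$ has no odd cycle. Then $\D$ is consistent if and only if
$I^*$ is consistent.}

\begin{proof}
Every value of $\Gamma_{Q_0}$ consists of $I$ and some effects of causal
propositions. By (ii), it blocks the same rules of $Q_0$ as $I$ does. So $I^*$ is
the unique stable set of $Q_0$, and every run starts with it. By Proposition
\ref{runs} and recursion on situations, it remains to find a consistent stable set
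$X\subseteq E$ of $Q(A,S)$ for every $A$ and every $S\subseteq E$.

All heads of $Q(A,S)$ lie in $E$. We may therefore discard the rules that are not
live and the conditions $\naf K$ with $K\notin E$, without changing the stable sets.
The graph of the remaining program is a subgraph of $G(\D)$, so Lemma \ref{odd}
gives a stable $X\subseteq E$. Suppose that $L,\overline L\in X$. Then $X$ blocks
the inertia rules for both. Each is thus the effect of a live causal proposition
or of a live effect proposition of $A$. These two propositions are complementary,
contrary to (iii).
\end{proof}

\noindent\textbf{Corollary \ref{cor}.} \emph{A normal description of $\AT0$ is
consistent if $\overline{\eff(l)}\notin I\cup\pre(l')$ for all causal $l,l'$.}

\begin{proof}
Let $C$ be the set of effects of live causal propositions, and $\overline C$ the set
of their complements. By (i), (iii) and the hypothesis, $I\cup C$ is consistent,
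and it contains $I^*$. In $G(\D)$, a vertex outside $C$ can be entered only from its
complement. So a cycle not contained in $C\cup\overline C$ consists of two negative
edges. Within $C\cup\overline C$, positive edges stay in $C$ by the hypothesis, and
negative edges pass between $C$ and $\overline C$ by (ii). Hence no cycle is odd,
and Theorem \ref{main} applies.
\end{proof}

\noindent\textbf{Theorem \ref{ext}.} \emph{Let $\D$ be a normal description of
$\AT1$ or $\AT2$. Suppose that all observations are initial, that no effect
proposition without preconditions has the same action and effect as another effect
proposition, and that $G(\D)$ has no odd cycle. Then $\D$ is consistent if and only
if $I^*$ is consistent.}

\begin{proof}
We first show that $\Pi$ and its forward part $\Phi$ have the same stable sets. Let
$M$ be stable for either program, and put $N=\Gamma_\Phi(M)$, so that $N\subseteq M$.
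Consider a backward rule not blocked by $M$ whose positive body lies in $N$.
\begin{itemize}
\item For (\ref{b1}), $L[As]$ can have entered $N$ only by inertia, so $L[s]\in N$.
\item For (\ref{b2}), inertia, causation and abnormal effects are excluded, the last
because $\Ab(A,s)\notin M$. So $\Ef(L,As)\in N$.
\item For (\ref{b3}), some effect proposition $l'$ of $A$ with effect $L$ has
$\pre(l')[s]\subseteq N$. If $l'\neq l$, this set is nonempty and blocks the rule.
So $l'=l$ and $K[s]\in N$.
\end{itemize}
In each case the head lies in $N$. Hence $\Gamma_\Pi(M)=\Gamma_\Phi(M)$, as required.

For $\AT2$, record the additional symbol $\Ab_A$ in the state at $As$ whenever
$\Ab(A,s)$ holds. This symbol has no inertia rule and is erased when forming a
model. Replace the effect facts of $Q(A,S)$ by the rules
\[
\eff(l)\leftarrow\naf\Ab_A,\qquad \eff(l)\leftarrow\Ab_A,\qquad \Ab_A\leftarrow B'.
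\]
These are taken, respectively, for the effect, abnormal effect and abnormality
propositions of $A$ with $\pre(l)\subseteq S$ or $B\subseteq S$.

In both languages (\ref{states}) now holds for $\Phi$, and no stable set contains
both $\Ab(A,s)$ and its negation. So Step 1 applied to $\Phi$ identifies runs with
consistent answer sets of $\Pi$. In such an answer set, each $\Ca$, $\Ef$ or $\AbEf$
atom is determined by the states at its situation and at the preceding one, if any.
Blocking therefore still depends on finitely many states, and Steps 2 and 3 apply
unchanged. Thus $\D$ is consistent exactly when it has a run.

Since (ii) covers observations, $I^*$ is again the unique stable set of $Q_0$. As in
Theorem \ref{main}, Lemma \ref{odd} gives a stable set within $E\cup\{\Ab_A\}$ at
each transition. A contradiction in it would come from two live propositions with
complementary effects. These cannot be an effect proposition and an abnormal one,
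since the first requires $\Ab_A$ to be absent and the second requires it to be
present. Every other pair is excluded by (iii).
\end{proof}

\end{document}
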